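# On zero-flipping from noisy data in the Paley-Wiener class

Claude

*Autonomous unpublished manuscript*

**Abstract.** All functions of the Paley-Wiener class $PW_L$ with a given modulus are obtained from one of them by flipping zeros. We ask whether this description survives when the modulus is only known up to an error $\varepsilon$ in $L^2$. We show that it does, uniformly on the unit ball, provided the band is slightly enlarged. Let $\varepsilon$ be small, $\ell=\log(1/\varepsilon)$ and $(\log\ell)^8/\ell\le\sigma\le1$. For each $f$ in the unit ball of $PW_L$ we construct a single $\tilde f\in PW_{(1+\sigma)L}$ whose zero flips approximate *every* $g\in PW_L$ with $\||g|-|f|\|_2\le\varepsilon$ to within $\exp(-\sqrt{\sigma\ell}/(4\log^2\ell))$. In the same range, the worst-case error of the best possible $\tilde f$ is at least $\exp(-9\sqrt{\sigma\ell})$. If the band is not enlarged, this error stays above an absolute constant, however small $\varepsilon$ is.

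## 1. Introduction

In phase retrieval, one tries to reconstruct a function from its modulus and some prior information, such as the support of its Fourier transform. The question comes from optics and crystallography, where detectors record intensities only. We refer to [8] for a survey. Since measurements are never exact, stability is a central issue. In infinite dimensions, recovery up to a constant phase from frame measurements is never uniformly stable [3, 6]. Positive results therefore either weaken the notion of recovery [2] or use further information on the functions [13].

Let us recall the noiseless problem in the class $PW_L$ of $L^2$ functions with spectrum in $[-L,L]$. Akutowicz [1], Walther [14] and Hofstetter [10] determined the set
$$\mathcal S_L(f)=\{h\in PW_L:\ |h|=|f|\text{ on }\mathbb R\}.$$
With $f^*(z)=\overline{f(\bar z)}$, equality of the moduli means that $hh^*=ff^*$ on $\mathbb C$. Thus, up to a unimodular constant and a modulation, $h$ is obtained from $f$ by replacing some zeros by their conjugates. This is *zero-flipping*. The discrete analogue is described in [4], and Edidin [7] studied, in fixed dimension, how the set of flips varies with the signal.

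Our starting point is the work of Jaming, Kellay and Perez [12], who asked what happens when a zero is flipped at a wrong location. They estimated the effect of one such flip, and observed that the distance up to a constant phase is poorly suited to the problem. Noise in the modulus misplaces all the zeros at once and hides many of them entirely. The object one then wants to describe is the set of all signals compatible with the data,
$$\mathcal S_L^\varepsilon(f)=\{g\in PW_L:\ \||g|-|f|\|_2\le\varepsilon\}.$$

The question of this paper is whether zero-flipping can still generate this set. More precisely, is there *one* function $\tilde f$ whose exact flips come close to *all* elements of $\mathcal S^\varepsilon_L(f)$? The order of the quantifiers matters, because $\tilde f$ has to be chosen without knowing the true signal. We allow the band to grow by a factor $1+\sigma$ and consider
$$\omega(\varepsilon,\sigma)=\sup_{\substack{f\in PW_L\\ \|f\|_2\le1}}\ \inf_{\tilde f\in PW_{(1+\sigma)L}}\ \sup_{g\in\mathcal S_L^\varepsilon(f)}\operatorname{dist}_{L^2}\big(g,\mathcal S_{(1+\sigma)L}(\tilde f)\big).$$
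By dilation, this quantity does not depend on $L$. No decay of $f$ and no separation of its zeros is assumed.

It turns out that the answer is negative in the original band. There is an absolute constant $c_0>0$ such that
$$\omega(\varepsilon,0)\ge c_0\qquad\text{for all }\varepsilon>0.\tag{1}$$
On the other hand, a very small enlargement restores stability. If $\ell=\log(1/\varepsilon)$ exceeds an absolute constant and $(\log\ell)^8/\ell\le\sigma\le1$, then
$$\exp\big(-9\sqrt{\sigma\ell}\big)\le\omega(\varepsilon,\sigma)\le\exp\Big(-\frac{\sqrt{\sigma\ell}}{4\log^2\ell}\Big).\tag{2}$$
In particular, for fixed $\sigma\in(0,1]$ the optimal error is $\exp(-(\log\frac1\varepsilon)^{1/2+o(1)})$. It is smaller than any negative power of $\log(1/\varepsilon)$, but it is not of Hölder type. Moreover, the enlargement and the error can tend to $0$ together.

For the upper bound we take $\tilde f=h_0H_1H_2$. The flips of $h_0$, whose modulus is a regularization of $|f|$, give a rough approximation of $g$. Those of $H_1$ correct the errors in the positions of nearly multiple zeros. Those of $H_2$ produce the slowly varying phase that remains. Both lower bounds come from flips at false zeros, as in [12].

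Several ingredients are borrowed. The regularization is modelled on Frostman shifts, the rough flip is selected in the manner of Fekete points, and Lemma 3.3 is a variant of Cartan's covering argument. The function $H_2$ is the continuous analogue of Huffman's pulse trains [11], and we choose its flips with Güntürk's one-bit quantization scheme [9].

Section 2 collects the classical facts that we need. The upper bound in (2), the lower bound in (2), and (1) are Theorems 3.7, 3.9 and 3.10 of Section 3.

## 2. Preliminaries

We write $z=x+iy$ and $\operatorname{sinc}z=(\sin z)/z$. We denote by $D(a,r)$ an open disc, by $\mathcal P$ the Poisson integral of the upper half-plane $\mathbb C_+$, and by $H^p$ its Hardy spaces. For $a\in\mathbb C_+$ we put $b_a(z)=(z-a)/(z-\bar a)$. The letters $C,c$ denote positive absolute constants whose values may vary.

We use three standard facts on entire functions (see [5]).

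**(A)** If $\Phi\not\equiv0$ has exponential type at most $\tau$ and is bounded on $\mathbb R$, then
$$\log|\Phi(z)|\le\tau|y|+\mathcal P[\log|\Phi|](x+i|y|).$$
Its zeros satisfy the Blaschke condition. Flipping any set of them, by means of the corresponding Blaschke products, gives a function of type at most $\tau$.

**(B)** (Akhiezer) A nonzero function of type at most $2\tau$, nonnegative and integrable on $\mathbb R$, equals $hh^*$ for some $h\in PW_\tau$ such that $e^{i\tau z}h$ is outer in $\mathbb C_+$.

**(C)** (Jensen's formula and Harnack's inequality) Suppose that $\Phi(x)\ne0$ and $|\Phi|\le e^N|\Phi(x)|$ on $D(x,4\rho)$. Then $\Phi$ has at most $CN$ zeros $a$ in $D(x,2\rho)$, and
$$|\Phi(z)|\ge e^{-CN}|\Phi(x)|\prod_a\frac{|z-a|}{\rho},\qquad z\in D(x,\rho).$$

We also need the polynomials
$$\beta_n(t)=\sum_{j=2n}^{4n}\binom{4n}{j}t^j(1-t)^{4n-j}.$$
They are divisible by $t^{2n}$ and map $[0,1]$ into itself. Estimating term by term gives
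$$|\beta_n(t)|\le4^{-n}\ \text{ if }|t|\le\tfrac1{16},\qquad|1-\beta_n(t)|\le4^{-n}\ \text{ if }|1-t|\le\tfrac1{16}.\tag{3}$$

## 3. Results

Throughout, $\ell=\log(1/\varepsilon)$ and $\lambda=\log\ell$. In Sections 3.1 and 3.2 we assume that $L=1$, that $0<\|f\|_2\le1$, that $\ell$ exceeds a large absolute constant, and that $\lambda^7/\ell\le\sigma\le1$. We set
$$\tau=1+\sigma,\qquad T=\frac{\sqrt{\sigma\ell}}{\lambda^2},\qquad Y=\frac{\ell}{\lambda^2},\qquad R=\ell^3.$$
The accuracy we aim for is roughly $e^{-T}$, and zeros will be followed individually up to height $Y$. Note that $\lambda^{3/2}\le T\le\sqrt\ell$ and $\sigma Y=T^2\lambda^2$. Any fixed power of $R$ is negligible compared with $e^{c\lambda^{3/2}}$.

### 3.1. The regularized intensity

Let
$$k(x)=\frac1R\Big[\operatorname{sinc}^2\frac xR+\operatorname{sinc}^2\Big(\frac xR+\frac\pi2\Big)\Big]\asymp\frac{R}{R^2+x^2}.$$
We have $k*k\le Ck$. If $W$ is the convolution of $k$ with a nonnegative function, then
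$$W(t)\le C(1+|t-x|/R)^2\,W(x).\tag{4}$$
If $\Phi$ is integrable and of type at most $2$, then $\Phi$ is reproduced by convolution with a fixed Schwartz function. Hence $|\Phi|\le CR\,|\Phi|*k$ on $\mathbb R$, and (A) gives
$$|\Phi(z)|\le CR\,e^{2|y|}(|\Phi|*k)(x),\qquad|y|\le10R.\tag{5}$$

Put $F=ff^*$ and $V=F*k$. Then $V>0$, $\int V\le C$, $F\le CRV$ on $\mathbb R$, and $V$ has type at most $2/R$. By (B), $V=EE^*$ with $E\in PW_\tau$ and $|E(z)|^2=\exp(2\tau y+\mathcal P[\log V](z))$ in $\mathbb C_+$. From (4) and (A) we obtain
$$|E(z)|^2\asymp e^{2\tau y}V(x)\qquad(0\le y\le10R),\tag{6}$$
$$|E^*|\le e^{-y}|E|,\qquad|F|\le CRe^{-2\sigma y}|E|^2\qquad(y\ge0).\tag{7}$$

**Lemma 3.1.** *There is an $\alpha$ with $\frac12\le|\alpha|\le1$ such that the function*
$$Q=F+\varepsilon\big(3EE^*+\alpha E^2+\bar\alpha E^{*2}\big)$$
*and its zero set $Z$ have the following properties.*

1. *On $\mathbb R$, $\varepsilon V\le Q-F\le5\varepsilon V$. For $|y|\le10R$, $|Q-F|\le C\varepsilon e^{2\tau|y|}V(x)$ and $|Q|\le CRe^{2\tau|y|}V(x)$.*
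2. *For $y\ge R/2$, $|Q|\ge\varepsilon|E|^2/4$. The set $Z$ lies in $0<|y|<R/2$ and has at most $CR$ points in each vertical strip of width $R$.*
3. *The zeros are simple, and*
$$\sum_{a\in Z}\theta_a^2V(\operatorname{Re}a)\le CR^3,\qquad\text{where }\ \theta_a=\frac{\varepsilon|\operatorname{Im}a|\,e^{2\tau|\operatorname{Im}a|}V(\operatorname{Re}a)}{|Q'(a)|}.$$

*Proof.* The first two properties hold for every admissible $\alpha$. They follow from (6), (7), the identity $Q=Q^*$, the inequality $\sigma R\ge\ell^2$, and (C) with $\rho=2R$ and $N=CR$.

For $0<y<R$, the real-linear map $\alpha\mapsto\varepsilon(\alpha E^2+\bar\alpha E^{*2})(z)$ has determinant
$$\Delta(z)=\varepsilon^2(|E|^4-|E^*|^4)\ge c\,\varepsilon^2(y/R)^2e^{4\tau y}V(x)^2.$$
So there is exactly one $\alpha(z)\in\mathbb C$ for which $Q$ vanishes at $z$, and it depends smoothly on $z$. By implicit differentiation, the Jacobian of $z\mapsto\alpha(z)$ is $J(z)=|Q'(z)|^2/\Delta(z)$, where $Q$ is taken with parameter $\alpha(z)$.

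By Sard's theorem, the zeros are simple for almost every $\alpha$. Moreover $\theta_a^2\le CR^2/J(a)$ for $a\in Z\cap\mathbb C_+$. By the area formula, the integral of $\sum_{a\in Z\cap\mathbb C_+}V(\operatorname{Re}a)/J(a)$ over the admissible $\alpha$ is at most $R\int V$. This gives the third property for some $\alpha$. ∎

By (B), we may write $Q=h_0h_0^*$, where $h_0\in PW_\tau$ has no zero in $\mathbb C_+$. The next lemma selects a flip of $h_0$ adapted to given weights.

**Lemma 3.2.** *For every $p:Z\to[0,\infty)$ there is an $h\in\mathcal S_\tau(h_0)$ such that, at each zero $a$ of $h$,*
$$\frac{p(a)^2}{|h'(a)|^2}\le2|\operatorname{Im}a|\,\frac{p(a)p(\bar a)}{|Q'(a)|}.$$

*Proof.* Let $a_1,a_2,\dots$ be the points of $Z\cap\mathbb C_+$. For $q\in\{\pm1\}^{\mathbb N}$, let $h$ be $h_0$ times the Blaschke product of the $a_j$ with $q_j=1$. Let $a\in\{a_j,\bar a_j\}$ be the $j$-th zero of $h$ and put $h_j=h/(z-a)$. Then $|h_j|$ does not depend on $q_j$, and
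$$|h'(a)|=|h_j(a)|,\qquad|Q'(a)|=2|\operatorname{Im}a|\,|h_j(a)h_j(\bar a)|.$$
It therefore suffices to obtain $p(a)|h_j(\bar a)|\le p(\bar a)|h_j(a)|$ for all $j$. These conditions are closed in $(p,q)$ for the product topology, so by compactness we may assume $p>0$. They then read $q_j\mu_j(q)\ge0$, where
$$\mu_j(q)=\log\frac{p(\bar a_j)|h_j(a_j)|}{p(a_j)|h_j(\bar a_j)|}=\gamma_j+\sum_{n\ne j}q_n\log|b_{a_n}(a_j)|$$
and $\gamma_j$ does not depend on $q$. The series converges absolutely, and its coefficients are symmetric in $n,j$.

Fix $q_n=-1$ for $n>N$. By this symmetry, $\mu_1,\dots,\mu_N$ are the partial derivatives of a polynomial that is affine in each of $q_1,\dots,q_N$. At a maximum of this polynomial on $\{\pm1\}^N$ we have $q_j\mu_j\ge0$ for $j\le N$. Now let $N\to\infty$ along a subsequence. ∎

We now locate the zeros that are sensitive to noise. Let
$$\mathcal G=\{x\in[-x_0,x_0]:\ F(x)\ge e^{-2T}V(x)\},$$
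where $x_0$ is so large that $\mathcal G\neq\emptyset$ and $\int_{\mathbb R\setminus\mathcal G}F\le Ce^{-2T}$. Let
$$U=\{z:\ |Q(z)|<\sqrt\varepsilon\,V(x)\}.$$
A *cell* is a connected component of $U$ whose distance to $\mathcal G$ is less than $3Y/2$.

**Lemma 3.3.** *Each cell lies in a disc of radius $e^{-c\lambda^2}$ centred on $Z$, and its distance to $\mathcal G$ is at least $ce^{-2T}/R$. Moreover, there is a finite set of pairs $(s,u)$, called sites, with the following properties.*

1. *$\lambda^{3/2}\le u\le4T$ and $c\ell/(T\lambda)\le\operatorname{dist}(s,\mathcal G)\le2Y$.*
2. *Each cell of diameter at least $e^{-4T}$ lies in one of the discs $\overline D(s,3e^{-u})$.*
3. *For $x\in\mathcal G$ and $d\le R$, we have $\sum_{s\in D(x,d)}1/u\le C\lambda^2d/\ell$. Each vertical strip of width $R$ contains at most $CR\lambda$ sites.*

*Proof.* Let $x\in\mathcal G$. For $\rho\le2R$, we may apply (C) to $Q$ with $N=C(\rho+T)$. Thus
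$$\#\big(Z\cap D(x,2\rho)\big)\le C(\rho+T).\tag{8}$$
Taking $\rho=2Y$ and using $Y\lambda=o(\ell)$, we also get
$$\sum_{a\in Z}\log^+\frac1{|z-a|}\ge\frac\ell3,\qquad z\in U\cap D(x,2Y).\tag{9}$$
Only $CY$ zeros are involved here. So $U\cap D(x,2Y)$ is covered by $CY$ discs of radius $e^{-c\lambda^2}$ centred on $Z$, and the first assertion follows after decreasing $c$. The second holds because $Q(x)\ge e^{-2T}V(x)$, while $|Q'|\le CRV(x)$ on $D(x,1)$.

Let $u$ run over the numbers $2^j\lambda^{3/2}\le4T$, $j\ge0$. There are at most $\lambda$ of them. For each $u$, consider the discs $\overline D(s,e^{-u})$ that satisfy $\operatorname{dist}(s,\mathcal G)\le2Y$ and contain at least $\ell/(4\lambda u)$ points of $Z$. Choose a maximal disjoint family of them. This defines the sites. Properties 1 and 3 follow from (8) and Lemma 3.1, since $\ell/(T\lambda)\ge T\lambda^3$.

Let $\Omega$ be a cell of diameter $\delta\ge e^{-4T}$. It cannot be covered by $CY$ discs of radius $\delta/\ell$, so it contains a point $z$ at distance at least $\delta/\ell$ from $Z$. Put $n(u)=\#(Z\cap D(z,e^{-u}))\le CY$. Then (9) says that
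$$\int_0^{\log(\ell/\delta)}n(u)\,du\ge\ell/3.$$
The ranges $u\le\lambda^{3/2}$ and $u\ge\log(1/\delta)$ contribute $o(\ell)$. Hence $u\,n(u)\ge\ell/(4\lambda)$ for one of our values $u\le\log(1/\delta)$. The disc $\overline D(z,e^{-u})$ contains $\Omega$, and by maximality it meets a chosen disc of the same radius. This proves property 2. ∎

### 3.2. The multipliers $H_1$ and $H_2$

At each site we first build a fixed stock of small displacements. Seen from a distance, they can imitate any displacement of the zeros at that site.

**Lemma 3.4.** *For each site $(s,u)$ there is a family $\mathcal D$ of at most $CT^2/u$ pairs $(b,b')$ of points of $D(s,2e^{-u/2})$ with the following property. Given at most $\ell$ pairs $(a,w)$ of points of $\overline D(s,3e^{-u})$, there is a subfamily $\mathcal D'\subset\mathcal D$ such that*
$$\Big|\sum_{(a,w)}\int_a^w\psi-2\sum_{(b,b')\in\mathcal D'}\int_b^{b'}\psi\Big|\le e^{-2T}\sup_{D(s,1)}|\psi|$$
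*for all $\psi$ holomorphic on $D(s,1)$.*

*Proof.* Let $\varrho=e^{-u/2}$, $n=\lceil9T/u\rceil$ and $s_p=s+\varrho e^{2\pi ip/n}$ for $0\le p<n$. The Lagrange polynomials of these nodes are
$$A_p(t)=\frac1n\sum_{j=0}^{n-1}\Big(\frac{t-s}{s_p-s}\Big)^j.$$
They satisfy $|A_p|\le C$ and $|A_p'|\le Cn/\varrho$ for $|t-s|\le\varrho(1+1/n)$. If $|\psi|\le1$ on $D(s,1)$, Hermite's formula gives
$$\Big|\psi(t)-\sum_p\psi(s_p)A_p(t)\Big|\le C(2\varrho)^n\le Ce^{-3T},\qquad|t-s|\le2\varrho.\tag{10}$$

Put $t_j=(2/3)^je^{-3u/4}$. Let $\mathcal D$ consist of the pairs $(s_p,s_p+\xi t_j)$ with $0\le p<n$, $0\le j<8T$ and $\xi=(\pm1\pm i)/2$.

Start from the vector $v\in\mathbb C^n$ with $v_p=\frac12\sum_{(a,w)}\int_a^wA_p$. Its coordinates are at most $C\ell e^{-u}\le t_0$ in modulus. Suppose that, at stage $j$, all their real and imaginary parts are at most $t_j$ in modulus. For each $p$, choose $\xi$ so that both parts of $v_p-\xi t_j$ are at most $t_j/2$. Put the corresponding pair $(b,b')$ in $\mathcal D'$, and subtract the vector $(\int_b^{b'}A_{p'})_{p'}$ from $v$.

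This vector differs from $\xi t_j$ times the $p$-th basis vector by at most $Cnt_j^2/\varrho$ in each coordinate. Since $Cn^2t_j^2/\varrho\le t_j/6$, the hypothesis holds at stage $j+1$.

At the end, $|v_p|\le Ce^{-3T}$. The total length of all the segments used is at most $1$, so (10) concludes the proof. ∎

Let $\Lambda$ be the finite collection of all the points $b$ and $\overline{b'}$, over all pairs and all sites, counted with multiplicity.

**Lemma 3.5.** *There is an entire function $H_1$ of type at most $\sigma$ that vanishes on $\Lambda$ and satisfies $|H_1|\le2$ on $\mathbb R$ and $|H_1-1|\le e^{-T}$ on $\mathcal G$.*

*Proof.* For $d$ a power of $2$, let $\Lambda_d$ consist of the points of $\Lambda$ whose distance to $\mathcal G$ is in $[d,2d)$. At most $C\lambda$ values of $d$ occur, and $d\ge c\ell/(T\lambda)$. By Lemmas 3.3 and 3.4, a disc of radius $d$ contains at most $n=\lceil CT^2\lambda^2d/\ell\rceil$ points of $\Lambda_d$. Note that
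$$n\ge cT\lambda,\qquad n/d\le C\sigma/\lambda^2.\tag{11}$$

Rescale so that $d=1$, and let $\nu$ be a large absolute integer. We attach a centre $\gamma$ to each $b\in\Lambda_d$.

- If $|\operatorname{Im}b|\le\nu^{-3}$, let $\gamma$ be a nearest point of $\nu^{-3}\mathbb Z$, and put $r=2\nu^{-3}$.
- Otherwise, let $\gamma$ be a nearest point of $\nu^{-5}(\mathbb Z+i\mathbb Z)$, and put $r=\nu^{-5}$. Then $|\operatorname{Im}\gamma|\ge\nu^{-3}$.

In both cases $|b-\gamma|\le r$ and $\operatorname{dist}(\gamma,\mathcal G)\ge1/2$. The centres fall into a bounded number of classes modulo $\nu^{-1}\mathbb Z$. Fix one class and put $D_\gamma=D(\gamma,\nu r/2)$.

We define a function $\psi$ of type at most $C$ that vanishes at the centres of this class. If they are not real, take $\psi=1-\exp(\pm2\pi i\nu^3(z-\gamma))$, with the sign for which $|1-\psi|\le e^{-2\pi}$ on $\mathbb R$. In this case the discs $D_\gamma$ do not meet $\mathbb R$. If the centres are real, take
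$$\psi=1-\sum_\gamma\operatorname{sinc}^2(\pi\nu(z-\gamma)).$$
Then $0\le\psi\le1$ on $\mathbb R$ and $1-\psi\le C/\nu$ on $\mathcal G$. By Bernstein's inequality, $|\psi|\le C/\nu$ on each $D_\gamma$.

The function $\beta_n(\psi)$ vanishes to order at least $2n$ at each centre, and we now move these zeros. Let $P(\zeta)=\prod(1-(b-\gamma)\zeta)$, the product being over the points attached to $\gamma$. Let $S$ be the Taylor polynomial of $1/P$ of degree $n-1$, and put
$$\Pi_\gamma(z)=(PS)\big(1/(z-\gamma)\big).$$
Then $(z-\gamma)^{2n}\Pi_\gamma$ is a polynomial divisible by $\prod(z-b)$. Since $|1/P|\le2^n$ for $|\zeta|\le1/(2r)$, Cauchy's estimates give
$$|\Pi_\gamma(z)-1|\le2\big(5r/|z-\gamma|\big)^n,\qquad z\notin D_\gamma.$$
Hence $\sum_\gamma|\Pi_\gamma-1|\le4^{-n}$ outside the discs, provided $\nu$ is large.

Thus $H=\beta_n(\psi)\prod_\gamma\Pi_\gamma$ is entire, has type at most $Cn$, and vanishes at the points attached to the class. By (3), and by the maximum principle in the discs with real centres, $|H|\le1+C4^{-n}$ on $\mathbb R$ and $|H-1|\le C4^{-n}$ on $\mathcal G$.

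Undo the scaling and let $H_1$ be the product of these $C\lambda$ functions, over all classes and all $d$. By (11), its type is at most $C\sigma/\lambda\le\sigma$, and the required bounds hold. ∎

The second multiplier does not depend on $f$. It is
$$H_2(z)=e^{-i\sigma z}-e^{-2\sigma\eta}e^{i\sigma z},\qquad\eta=\frac{Y}{400\lambda}.$$

**Lemma 3.6.** *There is an absolute constant $c_1>0$ with the following property. Let $\phi$ be holomorphic near the strip $|y|\le2\eta$ and real on $\mathbb R$, with $|\phi'|\le c_1\sigma$ in the strip. Then there is an entire function $\tilde H_2$ of type at most $\sigma$ such that $|\tilde H_2|=|H_2|$ and $|\tilde H_2-e^{i\phi}|\le e^{-T}$ on $\mathbb R$.*

*Proof.* Rescale so that $\sigma=\pi$. Then $\eta=T^2\lambda/(400\pi)$, and it suffices to reach the accuracy $Ce^{-c\sqrt\eta}$.

The zeros of $H_2$ are $n-i\eta$, $n\in\mathbb Z$. With $p(x)=\eta/(x^2+\eta^2)$, we have $(\arg H_2)'=-\sum_np(x-n)$. Flipping the $n$-th zero changes the sign of the $n$-th term. As $|H_2|=1+O(e^{-\eta})$, we only need signs $q_n=\pm1$ such that, uniformly in $x_1,x_2$,
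$$\sum_nq_nP(n)=\phi(x_2)-\phi(x_1)+O(e^{-c\sqrt\eta}),\qquad P(s)=\int_{x_1}^{x_2}p(x-s)\,dx.\tag{12}$$

*Step 1: real coefficients.* The norm on $L^\infty$ of a Fourier multiplier $\mu$ is invariant under dilations and is at most $C(\|\mu\|_2+\|\mu'\|_2)$. Let $v(x)=\operatorname{Re}\phi'(x+2i\eta)$. By the Poisson formula for the strip, $\phi'$ is the image of $v$ under the multiplier $1/\cosh(2\eta\xi)$. Convolution with $p$ has multiplier $\pi e^{-\eta|\xi|}$.

Let $\chi$ be smooth, real and even, equal to $1$ on $[-1,1]$ and supported in $(-2,2)$. Let $t$ be the image of $v$ under $\chi(\xi)e^{\eta|\xi|}/(\pi\cosh2\eta\xi)$. Then $t$ is real, and $|t|\le1/2$ if $c_1$ is small. Poisson summation gives
$$\sum_nt(n)p(x-n)=\sum_{j\in\mathbb Z}\big(p*(te^{2\pi ij\,\cdot})\big)(x).$$
The difference between $\phi'$ and the term $j=0$ has a primitive of size $O(e^{-\eta})$, given by the multiplier $(1-\chi)/(i\xi\cosh2\eta\xi)$. For $j\ne0$, the $j$-th term has a primitive of size $O(e^{-\eta|j|})$, given by $\pi e^{-\eta|\xi|}\chi((\xi-2\pi j)/2)/(i\xi)$. So (12) holds with $t(n)$ in place of $q_n$.

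*Step 2: rounding, following* [9]. Let $r=\lfloor\sqrt\eta/7\rfloor$. For $0\le j<r$, put
$$n_j=16j^2+1,\qquad d_j=\prod_{l\ne j}\frac{n_l}{n_l-n_j}.$$
Since $\prod_{l\ge1,\,l\ne j}l^2/|l^2-j^2|=2$ for $j\ge1$, we have $|d_0|\le e^{1/8}$ and $|d_j|\le e^{1/8}/(8j^2)$. Hence $\sum|d_j|\le3/2$.

Define recursively
$$y_n=t(n)+\sum_jd_jw_{n-n_j},\qquad q_n=\operatorname{sgn}y_n,\qquad w_n=y_n-q_n,$$
with $\operatorname{sgn}0=1$. The recursion preserves the bound $|w_n|\le1$. Starting it from the zero state at $n=-N$ and passing to a subsequential limit, we get signs $q_n$ and numbers $|w_n|\le1$ with $t(n)-q_n=w_n-\sum_jd_jw_{n-n_j}$ for all $n\in\mathbb Z$. Consequently,
$$\Big|\sum_n(t(n)-q_n)P(n)\Big|\le\sum_n\Big|P(n)-\sum_jd_jP(n+n_j)\Big|.$$

Each term on the right is a Lagrange interpolation error. By the Hermite–Genocchi formula, it is at most $\frac{1}{r!}\prod_jn_j$ times an average of $|P^{(r)}(n+\cdot)|$ against a probability measure independent of $n$. Also $|p^{(r-1)}(x)|\le(r-1)!\,(x^2+\eta^2)^{-r/2}$. The sum is therefore at most $C\eta(17r^2/\eta)^r\le C\eta e^{-r}$, which proves (12). ∎

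### 3.3. Stability in a larger band

We can now prove the upper bound in (2).

**Theorem 3.7.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $0<\varepsilon<\varepsilon_0$, $\lambda^8/\ell\le\sigma\le1$ and $L>0$. For every $f\in PW_L$ with $\|f\|_2\le1$ there is an $\tilde f\in PW_{(1+\sigma)L}$, depending on $f$ only through $|f|$, such that*
$$\operatorname{dist}\big(g,\mathcal S_{(1+\sigma)L}(\tilde f)\big)\le\exp\Big(-\frac{\sqrt{\sigma\ell}}{4\lambda^2}\Big)\qquad\text{for all }g\in\mathcal S^\varepsilon_L(f).$$

*Proof.* We may assume that $L=1$ and $f\ne0$. Under the assumptions of Sections 3.1 and 3.2, we show that $\tilde f=h_0H_1H_2\in PW_{1+3\sigma}$ gives an error of at most $e^{-T/2}$. Replacing $\sigma$ by $\sigma/3$ then proves the theorem.

Fix $g\in\mathcal S^\varepsilon_1(f)$, and put $G=gg^*$ and $W=V+\varepsilon^{-1}|G-F|*k$. Since $\|G-F\|_1\le3\varepsilon$, we have $\int W\le C$. By (5) and Lemma 3.1,
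$$|G-Q|\le CR\varepsilon e^{2\tau|y|}W(x),\qquad|g|^2\le CRe^{2|y|}W(x)\qquad(|y|\le R).\tag{13}$$

*Step 1: matching the nearby zeros.* Let
$$X_1=\{x\in\mathcal G:\ W(x)\le e^{2T}V(x)\},\qquad\mathcal N=\{z:\operatorname{dist}(z,X_1)<Y\}.$$
As $Y+T=o(\ell)$, (4) and (13) give
$$|G-Q|\le\tfrac12\sqrt\varepsilon\,V(x)\qquad\text{if }\operatorname{dist}(z,X_1)\le2Y.\tag{14}$$

Call *clusters* the components of $\bigcup_{a\in Z}D(a,R^{-2})$. They have diameter at most $C/R$, and each cell lies in one of them. A cluster is *active* if it meets $\mathcal N$. There are finitely many active clusters.

By (14), all zeros of $G$ in $\mathcal N$ or in an active cluster lie in cells contained in active clusters. By Rouché's theorem, $G$ and $Q$ have equally many zeros in each such cell $\Omega$. Therefore $g$ has as many zeros in $\Omega\cup\{\bar z:z\in\Omega\}$ as $Q$ has conjugate pairs of zeros there. Match the zeros $w$ of $g$ bijectively with these pairs, and let $a$ be a member of the pair matched with $w$ that lies in the same cell as $w$.

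Put
$$K(z)=\frac{e^{-z^2/R^2}}{z},\qquad\Psi(z)=\sum_{(a,w)}\int_a^wK(z-t)\,dt,\qquad g_1=ge^{\Psi},$$
where the integrals are taken along segments. The function $e^\Psi$ is $\prod(z-a)/(z-w)$ times a zero-free entire function. So $g_1$ is entire, and its zeros are those of $g$ with each $w$ replaced by $a$. Since $|a-w|\le2e^{-c\lambda^2}$,
$$|\Psi|\le CR^3e^{-c\lambda^2}\le1\qquad\text{for }|y|\le R\text{, outside the active clusters.}\tag{15}$$

*Step 2: the flip of $h_0$.* Let $h$ be given by Lemma 3.2 with $p=|g_1|$. Put $m=g_1/h$, and let $r_a$ be the residue of $m$ at a zero $a$ of $h$.

If $a$ is in an active cluster, then $p(a)p(\bar a)=0$, so $r_a=0$. In the active clusters, both $g_1$ and $h$ have exactly one simple zero in each conjugate pair and no other zeros. Thus these zeros coincide, and $m$ is holomorphic and zero-free on $\mathcal N$.

At the other zeros of $h$, (13) and (15) give $|r_a|^2\le CR\,\theta_a(W/V)(\operatorname{Re}a)$. By (4) and Lemma 3.1,
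$$\sum_a|r_a|V(\operatorname{Re}a)\le C\sqrt R\sum_a\big(W+\theta_a^2V\big)(\operatorname{Re}a)\le CR^4.$$
Hence $M(x)=\sum_a|r_a|k(x-\operatorname{Re}a)$ satisfies $\int MV\le CR^4$. Let $X=\{x\in X_1:M(x)\le e^{2T}\}$. Since $F\le CRV$, Chebyshev's inequality yields
$$\int_{\mathbb R\setminus X}F\le CR^5e^{-2T}.\tag{16}$$

We now bound $m$ near $X$. By (A), $|h|$ and $|h^*|$ are at most $C\sqrt R|E|$ in $\mathbb C_+$. By Lemma 3.1, both are then at least $c\varepsilon|E|/\sqrt R$ on $y=R$. Consequently,
$$|m|\le CR\varepsilon^{-1}e^{-\sigma R}\sqrt{W/V}\le\sqrt{W/V}\qquad\text{on }y=\pm R.$$
Each vertical strip of width $R$ contains a vertical line at distance at least $c$ from $Z$. On the part $|y|\le R$ of these lines, (C) bounds $|Q|/V(x)$ from below by a positive number depending only on $\ell$. So $m=g_1h^*/Q$ grows at most polynomially along them, and the residue theorem gives
$$m(z)=\sum_ar_aK(z-a)+\frac1{2\pi i}\int_{|\operatorname{Im}\zeta|=R}m(\zeta)K(\zeta-z)\,d\zeta.$$

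Let $x\in X$ and let $z\in D(x,Y)$ lie outside the clusters. By (4),
$$|m(z)|\le CR^3M(x)+C\sqrt{W(x)/V(x)}\le e^{3T}.$$
The same holds at $\bar z$, while $|m(z)m(\bar z)|\ge e^{-2}|G(z)/Q(z)|\ge e^{-2}/2$ by (14) and (15). So $|\log|m(z)||\le4T$. By the maximum principle in the clusters, this bound holds on all of $D(x,Y-1)$. Therefore
$$|\log|m||\le4T,\qquad|m'/m|\le CT/Y\qquad\text{if }\operatorname{dist}(z,X)\le Y/2.\tag{17}$$

*Step 3: the flip of $H_1$.* Assign each matched pair $(a,w)$ whose cell has diameter at least $e^{-4T}$ to one site whose disc $\overline D(s,3e^{-u})$ contains it. By (8), a site receives at most $CY\le\ell$ pairs. Let $\mathcal D'$ be the union of the subfamilies given by Lemma 3.4.

For $x\in\mathcal G$, apply that lemma to $\psi=K(x-\cdot)$. Each unassigned pair has $|a-w|\le e^{-4T}$ and is at distance at least $ce^{-2T}/R$ from $x$. Summing the errors with the help of the Gaussian factor in $K$, we get
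$$\Big|\Psi(x)-2\sum_{\mathcal D'}\int_b^{b'}K(x-t)\,dt\Big|\le CR^2e^{-2T}\le e^{-T},\qquad x\in\mathcal G.$$

Let $K_0(z)=1/z-K(z)$, and define the entire functions
$$\tilde H_1=H_1\prod_{\mathcal D'}\frac{(z-b')(z-\bar b)}{(z-b)(z-\overline{b'})},\qquad\Psi_0(z)=2\sum_{\mathcal D'}\int_b^{b'}K_0(z-t)\,dt.$$
On $\mathbb R$ we have $|\tilde H_1|=|H_1|$. On $\mathcal G$, the product equals $\exp\big(-2i\operatorname{Im}\sum\int_b^{b'}\frac{dt}{x-t}\big)$. Hence
$$\tilde H_1=e^{-i\operatorname{Im}(\Psi+\Psi_0)}+O(e^{-T})\qquad\text{on }\mathcal G.\tag{18}$$
Moreover, $|K_0'(z)|\le C/(R^2+x^2)$ for $|y|\le R$. A vertical strip of width $R$ contains at most $R^2$ pairs $(b,b')$, each with $|b-b'|\le4e^{-\lambda^{3/2}/2}$. It follows that $|\Psi_0'|\le1/Y$ for $|y|\le Y$.

*Step 4: the flip of $H_2$.* Let $\Sigma=\{|y|\le4\eta\}$. Take the finitely many components of $\{x\in\mathbb R:\operatorname{dist}(x,X)<Y/4\}$ and shorten each by $Y/8$ at both ends. On the part of $\Sigma$ over each resulting interval, choose a branch of $\log m$. By (17), we can choose these branches successively so that the values at facing endpoints differ by at most $CT$.

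Interpolate linearly in $x$ across the gaps, which have length at least $Y/4$, and extend constantly in $x$ at both ends. We get a $CT/Y$-Lipschitz function $\Gamma$ on $\Sigma$. For each $x\in X$, it is a branch of $\log m$ on the rectangle $\Sigma\cap\{|\operatorname{Re}z-x|\le Y/8\}$. If $X$ is empty, take $\Gamma=0$.

In the interior of $\Sigma$, define the holomorphic function
$$\Phi(z)=\frac1{2\pi i}\int_{\partial\Sigma}\Gamma(\zeta)\kappa(\zeta-z)\,d\zeta,\qquad\kappa(z)=\frac1z\exp\Big(1-\cosh\frac{z}{8\eta}\Big).$$
Integration by parts gives $|\Phi'|\le CT/Y$ for $|y|\le2\eta$.

Let $x\in X$. The integral reproduces constants, and Cauchy's formula applies on the rectangle around $x$. So $\Phi(x)-\Gamma(x)$ is a sum of integrals of $(\Gamma(\zeta)-\Gamma(x))\kappa(\zeta-x)$ over two vertical segments and four half-lines, on which $|\operatorname{Re}\zeta-x|\ge Y/8=50\lambda\eta$. There $\operatorname{Re}\cosh((\zeta-x)/8\eta)\ge c\ell^6$, and we get $|\Phi(x)-\Gamma(x)|\le e^{-T}$.

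Now put
$$\phi=\frac{(\Phi+\Psi_0)-(\Phi+\Psi_0)^*}{2i}.$$
For $|y|\le2\eta$ we have $|\phi'|\le CT/Y=C\sigma/(T\lambda^2)\le c_1\sigma$. Lemma 3.6 provides $\tilde H_2$ with
$$\tilde H_2=\frac m{|m|}e^{i\operatorname{Im}\Psi_0}+O(e^{-T})\qquad\text{on }X.\tag{19}$$

*Step 5: conclusion.* The function $\tilde g=h\tilde H_1\tilde H_2$ belongs to $\mathcal S_{1+3\sigma}(\tilde f)$. Since $g/h=me^{-\Psi}$, (18) and (19) show that, on $X$, $\tilde H_1\tilde H_2$ is within $Ce^{-T}$ of the phase factor of $g/h$. Also $|\tilde H_1\tilde H_2|\le4$ on $\mathbb R$. Thus
$$|g-\tilde g|\le\big||g|-|h|\big|+Ce^{-T}|h|+5|h|\mathbf 1_{\mathbb R\setminus X}.$$
By Lemma 3.1, $\||h|-|f|\|_2\le C\sqrt\varepsilon$. Together with (16), this gives $\|g-\tilde g\|_2\le CR^3e^{-T}\le e^{-T/2}$. ∎

The measured modulus need not itself come from a bandlimited function.

**Corollary 3.8.** *Let $\varepsilon,\sigma,L$ be as in Theorem 3.7 and put $\delta=\exp(-\sqrt{\sigma\ell}/(4\lambda^2))$. Let $w\in L^2(\mathbb R)$ be such that*
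$$\mathcal C=\{g\in PW_L:\ \|g\|_2\le1,\ \||g|-w\|_2\le\varepsilon/2\}$$
*is not empty. Then there is an $\tilde f\in PW_{(1+\sigma)L}$ with $\||\tilde f|-w\|_2\le\delta+\varepsilon$ such that every $g\in\mathcal C$ is within $\delta$ of $\mathcal S_{(1+\sigma)L}(\tilde f)$.*

*Proof.* Apply the theorem to any $f\in\mathcal C$, noting that $\mathcal C\subset\mathcal S^\varepsilon_L(f)$. Taking $g=f$ gives $\||\tilde f|-|f|\|_2\le\delta$. ∎

### 3.4. Limits of stability

We first show that the rate above is nearly optimal. Near a zero of high order, there are many false zeros that can be flipped almost without leaving $PW_L$. A single function $\tilde f$ does not have enough zeros to imitate all these flips.

**Theorem 3.9.** *If $\varepsilon$ is smaller than an absolute constant and $\lambda^8/\ell\le\sigma\le1$, then $\omega(\varepsilon,\sigma)\ge e^{-9\sqrt{\sigma\ell}}$.*

*Proof.* Let $n=\lceil\frac18\sqrt{\ell/\sigma}\rceil$, $d=16n$, and
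$$u(z)=\frac{\sqrt d}{4}\,\frac{e^{iz/d}-1}{z}\,\beta_n\big(1-e^{-4}e^{iz/(4n)}\big),\qquad f=e^{-iz}u.$$
The spectrum of $u$ lies in $[0,2]$, so $f\in PW_1$. By (3), $\|f\|_2\le1$ and $|u|\asymp d^{-1/2}$ on $D(0,2d)\cap\{y\ge0\}$.

The argument of $\beta_n$ vanishes at $-id$. Hence $|f(\bar a)|\le C^n\rho^{2n}$ whenever $|a-id|\le\rho d$ and $\rho\le1/8$. Take $\rho=c\,\varepsilon^{1/(2n)}$ with $c$ small. For each such $a$, the function
$$g_a=\big(f-f(\bar a)\operatorname{sinc}(z-\bar a)\big)\,b_a$$
belongs to $PW_1$ and satisfies $\|g_a-fb_a\|_2\le\varepsilon$. In particular $g_a\in\mathcal S_1^\varepsilon(f)$.

Let $\delta=e^{-9\sqrt{\sigma\ell}}\ge\varepsilon$ and suppose that $\omega(\varepsilon,\sigma)<\delta$. Let $\tilde f\in PW_{1+\sigma}$ achieve an error less than $\delta$ for our $f$. For each $a$ there is an $h\in\mathcal S_{1+\sigma}(\tilde f)$ such that $e^{i(1+\sigma)z}(h-fb_a)$ has norm at most $2\delta$ in $H^2$. Thus
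$$|e^{iz}h-ub_a|\le C\delta e^{2\sigma d}d^{-1/2}\qquad\text{on }D(id,d/2).$$
Put $\mu=C\delta e^{2\sigma d}$ with $C$ large. Then
$$\rho/\mu\ge c\exp\big(9\sqrt{\sigma\ell}-\ell/(2n)-32\sigma n\big)\ge ce^{\sqrt{\sigma\ell}}\ge ce^{\lambda^4}.$$
By Rouché's theorem, $h$ has a zero in $D(a,\mu d)$, and so does $\tilde f\tilde f^*$. As $a\in D(id,\rho d)$ is arbitrary, $\tilde f\tilde f^*$ has at least $ce^{\lambda^4}$ zeros in $D(id,d/2)$.

On the other hand, $\||\tilde f|-|f|\|_2\le\delta$. So $\tilde f\tilde f^*\ge c/d$ somewhere on $[-d,d]$, and $|\tilde f\tilde f^*|\le Ce^{4|y|}$. By (C), the number of these zeros is at most $Cd\le C\ell$, a contradiction. ∎

Finally, we show that the band has to be enlarged. This time the false zeros are spread over many scales, and a function that imitated all of them would have too large a Blaschke sum.

**Theorem 3.10.** *There is an absolute constant $c_0>0$ such that $\omega(\varepsilon,0)\ge c_0$ for every $\varepsilon>0$.*

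*Proof.* Let $\delta$ be a small absolute constant. We will choose large numbers $A$, $J$ and $L$, in this order. We are free to choose $L$, since $\omega$ does not depend on it.

Put
$$u_0=\frac{\sqrt A}{6(z+iA)},\qquad u=u_0+\frac1{6(z+i)}.$$
Both terms of $u$ have negative imaginary part in $\mathbb C_+$. Hence $|u|\ge c$ on $D(0,2)\cap\mathbb C_+$, and $|u(iA)|\ge|u_0(iA)|=1/(12\sqrt A)$.

Let $B_0=1$. For $1\le j\le J$, let $B_j$ be the product of the $b_a$ with $a=2^{-j}(n+i)$, $0\le n<2^j$. On $\mathbb R$ we have $|B_j-1|\le\min(2,2/\operatorname{dist}(x,[0,1]))$, so $\|B_j-1\|_2\le C$. The identity $1-|b_a(z)|^2=4y\operatorname{Im}a/|z-\bar a|^2$ shows that $|B_j|\ge c$ on the boundary of each disc $D_a=D(a,2^{-j-2})$.

Define
$$\gamma_j=e^{-iLx}uB_j+e^{iLx}\overline{u_0}.$$
Let $g_j$ be the orthogonal projection of $\gamma_j$ on $PW_L$, and put $f=g_0$. Then $\|f\|_2\le\sqrt\pi/2<1$. Since $uB_j$ and $u_0$ belong to $H^2$, we have $\|g_j-\gamma_j\|_2\to0$ as $L\to\infty$. Moreover,
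$$\big\||\gamma_j|-|\gamma_0|\big\|_2\le\|\gamma_j-\gamma_0B_j\|_2=\|u_0(1-B_j)\|_2\le CA^{-1/2}.$$
Fix $A\ge2$ so that this is at most $\varepsilon/2$. For large $L$, all the $g_j$ then belong to $\mathcal S_L^\varepsilon(f)$.

Suppose that $\omega(\varepsilon,0)<\delta$. Then there are $h_0,\dots,h_J\in PW_L$ with a common modulus such that $\|h_j-g_j\|_2\le\delta$. The functions $e^{iLz}h_j$ and $e^{iLz}h_0^*$ belong to $H^2$. If $P_+$ denotes the projection on $H^2$, we therefore have
$$e^{iLz}h_j=uB_j+e_j+P_+(e^{2iLx}\overline{u_0}),\qquad e^{iLz}h_0^*=u_0+e'+P_+(e^{2iLx}\bar u),$$
where $e_j$ and $e'$ have norm at most $2\delta$ in $H^2$ when $L$ is large. The last term in each formula does not depend on the $h_j$. By the Riemann–Lebesgue lemma, it tends to $0$ locally uniformly in $\mathbb C_+$ as $L\to\infty$.

For $j\ge1$, the mean value inequality gives
$$2^{-j}\sum_a\sup_{D_a}|e_j|^2\le C\delta^2,$$
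the sum being over the $2^j$ zeros of $B_j$. If $\delta$ is small and $L$ is large, Rouché's theorem shows that $h_j$ vanishes in at least half of these discs. All the discs, for all $j$, are disjoint, and $h_jh_j^*=h_0h_0^*$. So $\Phi=e^{2iLz}h_0h_0^*$ has zeros $w\in D(0,2)\cap\mathbb C_+$ with $\sum\operatorname{Im}w\ge J/4$.

As $\|\Phi\|_{H^1}\le C$, it follows that
$$|\Phi(iA)|\le\frac CA\prod_w|b_w(iA)|\le\frac CA\,e^{-cJ/A}.$$
But $|e_0(iA)|$ and $|e'(iA)|$ are at most $C\delta/\sqrt A$, so $|\Phi(iA)|\ge c/A$ for small $\delta$ and large $L$. This is a contradiction once $J/A$ is large enough. Hence we may take $c_0=\delta$. ∎

**Remark 3.11.** The two exponents in (2) differ by a factor of order $(\log\log\frac1\varepsilon)^2$, which we have not been able to remove. We also do not know the smallest enlargement $\sigma(\varepsilon)$ for which $\omega(\varepsilon,\sigma(\varepsilon))\to0$. Our results show that $\sigma=(\log\ell)^8/\ell$ suffices and that $\sigma=0$ does not.
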